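\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\title{A short proof of the Gauss-Laguerre error estimates for the resolvent of fractional powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denich, Dolce and Novati derived error estimates, partly supported by experiments, for three Gauss-Laguerre approximations of $(I+h\mathcal{L}^{\alpha})^{-1}$, where $\mathcal{L}\geq I$ is self-adjoint and $0<\alpha<1$. We prove these estimates as asymptotic bounds, for fixed $h$ and for $\alpha$ bounded away from zero. The proof uses one convexity argument, one contour, and the inequality of the arithmetic and geometric means. For fixed $\alpha$ and $h$ it also shows that the rates are exact when the spectrum is $[1,+\infty)$. When the error of the truncated rule is written in terms of the number of inversions, the published exponent is correct, but the prefactor has to depend on $h$.
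\end{abstract}

\section{Introduction}

Let $\mathcal{L}$ be a self-adjoint operator in a Hilbert space, possibly unbounded, with spectrum $\sigma(\mathcal{L})\subseteq[1,+\infty)$. For $h>0$ and $0<\alpha<1$ we consider the resolvent
\[
\mathcal{R}_{h,\alpha}(\mathcal{L})=(I+h\mathcal{L}^{\alpha})^{-1},
\]
which has to be applied at every step of an implicit scheme for fractional diffusion. Denich, Dolce and Novati \cite{DDN} write it as a sum of two integrals and discretize both by Gauss-Laguerre rules. Each node costs one inversion of a shift of $\mathcal{L}$. Their standard rule uses $n$ nodes for each integral, their balanced rule uses fewer for the second one, and their truncated rule also drops the nodes with small weights.

The main result of \cite{DDN} estimates the three errors, in the operator norm, by
\begin{equation}\label{three}
S\epsilon,\qquad 2S\epsilon,\qquad 4S\epsilon,\qquad\text{where}\quad S=\frac{\sin(\alpha\pi)}{\alpha\pi}
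\end{equation}
and, with $\bar n=4n+2$,
\[
\epsilon=\max\left\{4\pi\alpha\,e^{-3(\alpha^2\pi^2\bar n/4)^{1/3}},\ \frac{2\pi}{\sin(\alpha\pi)}\,e^{-\sqrt{2(1-\alpha)\pi\bar n}}\right\}.
\]
In terms of the number $q$ of inversions, the first two errors decay like $\exp(-\mathrm{const}\cdot q^{1/3})$ and the third like $\exp(-\kappa\sqrt q)$, where
\begin{equation}\label{kappa}
\kappa=3^{3/4}2^{-1/2}\pi\alpha^{1/2}\bigl(1+\sqrt\beta\bigr)^{-1/2},\qquad \beta=\frac{\alpha}{\alpha+1}.
\end{equation}
These estimates are stated there as approximate equalities. They are obtained by applying a formula of Barrett \cite{Barrett} to four families of poles, and then maximizing and comparing the four resulting expressions. The authors point out that some steps rest on numerical evidence.

Here we prove that the three quantities in (\ref{three}) are upper bounds up to a factor $1+o(1)$. This holds for fixed $h$, as $\epsilon\to0$ with $\alpha$ bounded away from zero. We allow $\alpha$ to tend to $1$, so that both branches of $\epsilon$ are covered. For fixed $\alpha$ and $\sigma(\mathcal{L})=[1,+\infty)$ we also prove lower bounds of the same order. These force one correction. The prefactor of $\exp(-\kappa\sqrt q)$, given in \cite{DDN} as $16\sin(\alpha\pi)$, cannot be independent of $h$, and Theorem \ref{T3} determines it within a factor of three.

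Two observations make the proof short. First, after a change of variable, the remainder kernel of the Gauss-Laguerre rule is exactly that of the trapezoidal rule, and a convexity argument shows that the new variable is close to $\sqrt{\bar nx}$ plus a constant. Second, both integrands are rescalings of one function, so that one contour serves for both. The maximum over the spectrum then comes from the inequality $\xi^2+2T^{3/2}/\xi\geq3T$, and colliding poles need no separate treatment. We use only the integral representation of the resolvent and textbook facts on Gaussian rules and Laguerre polynomials. No asymptotic formula for the polynomials, the nodes or the weights is assumed.

The analysis in \cite{DDN} follows that of Aceto and Novati \cite{AN} for $\mathcal{L}^{-\alpha}$, which also starts from Barrett's formula. Caussade and Hewett \cite{CH}, discussing the work of Wang \cite{Wang}, stress that the classical asymptotics behind this formula are uniform on compact sets but not on unbounded ones. They also bound its leading term by a cube-root exponential \cite[Prop.~6.1]{CH}. Uniformity is the difficulty in our problem, since the decisive pole moves to infinity with $n$. Uniform expansions can be obtained by Riemann-Hilbert methods \cite{Vanlessen}, but Lemma \ref{kernel} makes them unnecessary. The ingredients of that lemma are classical: the integral equation of the Liouville-Green method \cite{Olver}, convexity of the squared modulus of a solution along a line (a form of the Green transform \cite{Hille}), and phase functions, which Bremer \cite{Bremer} uses to compute Gaussian rules. The contour argument is modeled on the usual one for the trapezoidal rule \cite{TW}.

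Section \ref{S2} recalls the method. Section \ref{S3} contains the scalar analysis, which is the core of the proof. The estimates for the standard, balanced and truncated rules are deduced in Sections \ref{S4}, \ref{S5} and \ref{S6}.

\section{The Gauss-Laguerre approximation}\label{S2}

For $\lambda>0$ put $t=\ln(h\lambda^\alpha)$ and
\[
G(y)=\frac{1}{\left(1+e^{(t-y)/\alpha}\right)\left(2\cosh y+2\cos(\alpha\pi)\right)}.
\]
In a logarithmic variable, Kato's formula \cite{Kato} reads $\mathcal{R}_{h,\alpha}(\lambda)=S\int_{\mathbb{R}}G(y)\,dy$. Splitting the integral at the origin, we get
\[
\mathcal{R}_{h,\alpha}(\lambda)=S\int_0^{\infty}e^{-x}\bigl(f_1(x)+f_2(x)\bigr)dx,
\]
where
\begin{equation}\label{f12}
f_1(x)=e^xG(x),\qquad f_2(x)=\beta e^xG(-\beta x)
\end{equation}
are the two integrands of \cite{DDN}.

Let $x_1^{(n)}<\dots<x_n^{(n)}$ and $w_j^{(n)}>0$ be the nodes and weights of the $n$-point Gauss-Laguerre rule. We write its error as
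\[
e_n(f)=\int_{[0,\infty)} f\,d\mu,\qquad \mu=e^{-x}dx-\sum_{j=1}^n w_j^{(n)}\delta_{x_j^{(n)}}.
\]
Each of the three methods has the form
\begin{equation}\label{rule}
R(\lambda)=S\Bigl(\sum_{j=1}^{k_1}w_j^{(n)}f_1(x_j^{(n)})+\sum_{j=1}^{k_2}w_j^{(m)}f_2(x_j^{(m)})\Bigr)
\end{equation}
and requires $q=k_1+k_2$ inversions.

To state the estimates we define, for $\nu>0$,
\[
T_\nu=\Bigl(\frac{\alpha^2\pi^2\nu}{4}\Bigr)^{1/3},\qquad
A_\nu=4\pi\alpha\,e^{-3T_\nu},\qquad
B_\nu=\frac{2\pi\,e^{-\sqrt{2(1-\alpha)\pi\nu}}}{\sin(\alpha\pi)},
\]
and $\epsilon_\nu=\max\{A_\nu,B_\nu\}$, so that $\epsilon=\epsilon_{\bar n}$. The sequences $g_n^{(I)},\dots,g_n^{(IV)}$ of \cite{DDN} are $A_{\bar n}$, $B_{\bar n}$, $A_{\bar n/\beta}$, $B_{\bar n/\beta}$.

Throughout the paper $\alpha_0>0$ is fixed, $\alpha\in[\alpha_0,1)$ may depend on $n$, and limits are taken as
\begin{equation}\label{limit}
(1-\alpha)n\to\infty.
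\end{equation}
This holds whenever $\epsilon\to0$. For fixed $\alpha$ it just means $n\to\infty$, and in that case $B_\nu=o(e^{-4T_\nu})$ as $\nu\to\infty$. The symbol $\sim$ means that the ratio tends to $1$.

\section{Error analysis in the scalar case}\label{S3}

\subsection{The remainder kernel}

Let $n\geq4$, $N=\sqrt{\bar n}$, and
\[
\Phi(z)=e^z\int\frac{d\mu(x)}{x-z},\qquad z\notin[0,+\infty).
\]

\begin{lemma}\label{kernel}
{\rm(a)} If $\Re z\leq-1$, then $|\Phi(z)|\leq16^{-\lfloor\sqrt n/2\rfloor}$.

{\rm(b)} On the strip $1/N\leq\Re\zeta\leq N/2$ there is an analytic function $\theta$, real for real $\zeta$, such that
\begin{gather}
\Phi(\zeta^2)=\frac{2\pi i}{1-e^{-2i\theta(\zeta)}}\quad\text{for }\Im\zeta>0,\label{trap}\\
|\theta'(\zeta)-N|\leq\frac1N\left(5|\zeta|^2+\frac1{4(\Re\zeta)^2}\right).\label{phase}
\end{gather}
For real $\zeta$ in the strip, $\zeta^2$ is a node if and only if $\theta(\zeta)\in\pi\mathbb{Z}$.
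\end{lemma}

\begin{proof}
Let $L(x)=\sum_k\binom nk(-x)^k/k!$ be the Laguerre polynomial. It vanishes at the nodes and $\int_0^\infty e^{-x}L^2dx=1$. For $l=1,2$ the rule is exact on the polynomial $(L(x)^l-L(z)^l)/(x-z)$, so
\begin{equation}\label{cauchy}
L(z)^le^{-z}\Phi(z)=\int_0^\infty\frac{e^{-x}L(x)^l}{x-z}\,dx.
\end{equation}

(a) Taking $l=2$ gives $|\Phi(z)|\leq|L(z)|^{-2}\leq L(-1)^{-2}$, because the zeros of $L$ are positive. For $k=\lfloor\sqrt n/2\rfloor$ we have $L(-1)\geq\binom nk/k!\geq(n/k^2)^k\geq4^k$.

(b) Let $Q(z)$ be the integral in (\ref{cauchy}) for $l=1$. For $\Re z<0$, inserting $1/(x-z)=\int_0^\infty e^{-u(x-z)}du$ gives $Q(z)=\int_0^\infty e^{zu}u^n(1+u)^{-n-1}du$. Hence
\[
zQ''+(1+z)Q'+(n+1)Q=\int_0^\infty\frac{d}{du}\,\frac{e^{zu}u^{n+1}}{(1+u)^n}\,du=0,
\]
and this equation persists for all $z\notin[0,+\infty)$. It follows that $Y(\zeta)=\zeta^{1/2}e^{\zeta^2/2}Q(\zeta^2)$, defined in the open first quadrant, solves
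\[
Y''+(N^2+W)Y=0,\qquad W(\zeta)=\frac1{4\zeta^2}-\zeta^2.
\]
As a solution of this equation, $Y$ continues analytically to $\Re\zeta>0$. The Plemelj formula $\Im Q(x+i0)=\pi e^{-x}L(x)$ yields
\begin{equation}\label{jump}
Y(\zeta)-\overline{Y(\bar\zeta)}=2\pi i\,\zeta^{1/2}e^{-\zeta^2/2}L(\zeta^2),
\end{equation}
first for $\zeta>0$ and then in the whole half-plane.

Fix $\zeta$ in the strip and put $v(s)=Y(\zeta+is)$ for $s\geq0$. Then $v''=(N^2+W)v$, with $W$ evaluated at $\zeta+is$. Both $v$ and $v'$ tend to $0$ as $s\to\infty$, thanks to the Gaussian factor in $Y$. On the strip $\Re W\geq-N^2/2$, so
\[
(|v|^2)''=2|v'|^2+2(N^2+\Re W)|v|^2\geq0.
\]
A convex function that tends to zero is nonincreasing. Thus $|v(s)|\leq|v(0)|$, and in particular $Y(\zeta)\neq0$, since $Y\not\equiv0$. Now integrate the identity $\bigl(e^{-Ns}(v'+Nv)\bigr)'=e^{-Ns}Wv$ over $[0,\infty)$ and divide by $v(0)$. This gives
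\[
\left|\frac{Y'(\zeta)}{Y(\zeta)}-iN\right|\leq\int_0^\infty e^{-Ns}\left((|\zeta|+s)^2+\frac1{4(\Re\zeta)^2}\right)ds,
\]
which is at most the right side of (\ref{phase}) because $|\zeta|\geq1/N$.

Choose a branch of $\log Y$ on the strip and set
\[
\theta(\zeta)=\frac1{2i}\Bigl(\log Y(\zeta)-\overline{\log Y(\bar\zeta)}\Bigr).
\]
The last bound, at $\zeta$ and $\bar\zeta$, proves (\ref{phase}). By (\ref{cauchy}) and (\ref{jump}), $\Phi(\zeta^2)=2\pi iY(\zeta)/\bigl(Y(\zeta)-\overline{Y(\bar\zeta)}\bigr)$, which is (\ref{trap}). For real $\zeta$ we have $\theta=\arg Y$, so (\ref{jump}) also identifies the nodes.
\end{proof}

The lemma gives Barrett's formula in the range that we need. Let $z=(\xi+i\eta)^2$ with $\xi,\eta>0$, and suppose that
\begin{equation}\label{range}
|z|=O(n^{1/3}),\qquad \eta=O(\min\{1,\xi\}),\qquad N\eta\to\infty.
\end{equation}
Integrating (\ref{phase}) from $\xi$ to $\xi+i\eta$, we find that $\Im\theta(\sqrt z)-N\eta$ is $O(|z|/N+1/(N\eta))=o(1)$. Therefore, by (\ref{trap}),
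\begin{equation}\label{barrett}
\Phi(z)\sim-2\pi i\,e^{2i\theta(\sqrt z)},\qquad|\Phi(z)|\sim2\pi e^{-2N\eta}.
\end{equation}

\subsection{The contour and the residues}

By (\ref{f12}), the following result covers both integrals.

\begin{proposition}\label{scalar}
Let $f(x)=be^xG(\pm bx)$, with $\alpha_0/2\leq b\leq1$ and $t\in\mathbb{R}$. Put $\nu=\bar n/b$, $T=T_\nu$ and $\tau=\pm t$. Let $\chi=1$ if $\tau\geq\sqrt T$, and $\chi=0$ otherwise.

{\rm(a)} In the limit (\ref{limit}), uniformly in $\alpha$, $b$ and $t$,
\[
|e_n(f)|\leq(1+o(1))\bigl(\chi A_\nu+\min\{1,e^{-t}\}B_\nu\bigr)+O(e^{-4T}).
\]

{\rm(b)} If $\alpha$ is fixed and $f=f_1$, then $e_n(f)\sim A_\nu$ for a suitable $t\in[T,T+1]$.
\end{proposition}

\begin{proof}
Note that $T$ is of order $n^{1/3}$ and $\sqrt\nu=2T^{3/2}/(\alpha\pi)$. We work in the variable $y=bx$, with
\[
g(y)=G(\pm y)=\frac{e^{-y}}{(1+e^{\pm(\tau-y)/\alpha})(1+e^{i\alpha\pi-y})(1+e^{-i\alpha\pi-y})}.
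\]
The poles of $g$ are $\tau+(2k+1)\alpha\pi i$ and $(2k+1\pm\alpha)\pi i$, $k\in\mathbb{Z}$.

\emph{The contour.} Choose $d\in\{\alpha/2,\alpha\}$, $a\in\{\sqrt T,\sqrt T+2\}$ and $X\in[8T,8T+4]$ such that
\[
|d-(1-\alpha)\pi|\geq\frac\alpha4,\quad|a-\tau|\geq1,\quad|X-\tau|\geq1,\quad\theta\bigl(\sqrt{X/b}\bigr)\in\frac\pi2+\pi\mathbb{Z}.
\]
Such an $X$ exists: the third condition leaves an interval of length one, on which $\theta(\sqrt{X/b})$ grows by an amount of order $N/\sqrt T\to\infty$, by (\ref{phase}). Let $\Gamma$ be the positively oriented polygon, symmetric about the real axis, whose upper half has the successive vertices
\[
X,\quad X+2\alpha\pi i,\quad a+2\alpha\pi i,\quad a+di,\quad-1+di,\quad-1.
\]
It stays at distance at least $\alpha/4$ from all the poles. Since $1+e^\omega$ is bounded away from zero when $\omega$ is bounded away from its zeros, we have $g(y)=O(e^{-\Re y})$ on $\Gamma$. The only poles that $\Gamma$ can enclose are
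\[
p_1=\tau+\alpha\pi i\quad(\text{if }a<\tau<X),\qquad p_2=(1-\alpha)\pi i\quad(\text{if }(1-\alpha)\pi<d),
\]
and their conjugates. The enclosed poles are simple.

Apply the residue theorem to $y\mapsto f(y/b)/(bx-y)$ and integrate with respect to $d\mu(x)$. Fubini's theorem applies, because $\Gamma$ crosses the positive axis at a right angle and $X/b$ is not a node. Summing over the enclosed poles, we obtain
\begin{equation}\label{residue}
\int_{[0,X/b)}f\,d\mu=\sum_p\Phi(p/b)\Res(g;p)-\frac1{2\pi i}\int_\Gamma\Phi(y/b)g(y)\,dy.
\end{equation}
The left side is $e_n(f)+O(e^{-4T})$. Indeed, $f(x)=O(e^{-X/2}e^{(1-b/2)x})$ for $x\geq X/b$. Moreover $\int e^{(1-b/2)x}d|\mu|\leq4/b$, since a Gaussian rule underestimates the integral of a function whose $2n$-th derivative is positive.

\emph{The integral over $\Gamma$.} By symmetry we consider only the upper half. On the left side, Lemma \ref{kernel}(a) shows that the integrand is $O(e^{-8T})$.

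On the right side $y=X+is$, the derivative of $-2i\theta(\sqrt{y/b})$ with respect to $s$ is $\theta'(\sqrt{y/b})/\sqrt{by}$, whose argument is $o(1)$ by (\ref{phase}). By the choice of $X$, then, $e^{-2i\theta}=-e^\omega$ with $|\Im\omega|\leq\Re\omega$. Either $\Re e^\omega\geq0$ or $|e^\omega|\geq e^{\pi/2}>2$, so $|1+e^\omega|\geq1$. Thus $|\Phi|\leq2\pi$, and again the integrand is $O(e^{-8T})$.

On the other three sides, and at $p_1$ when it is enclosed, write $y=(\xi+i\eta)^2$ with $\xi,\eta>0$, and $\Im y=2\xi\eta=r\alpha\pi$. Here $1/(2\pi)\leq r\leq2$ and $-1\leq\Re y\leq X$. Hence $\eta$ and $1/\xi$ are bounded and $1/\eta=O(\sqrt T)$, so $y/b$ satisfies (\ref{range}). By (\ref{barrett}) and the inequality of the arithmetic and geometric means,
\begin{equation}\label{amgm}
e^{-\Re y}|\Phi(y/b)|\sim2\pi\exp\Bigl(\eta^2-\xi^2-\frac{2rT^{3/2}}{\xi}\Bigr)\leq2\pi\exp\bigl(\eta^2-3r^{2/3}T\bigr).
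\end{equation}
On the top side $r=2$, and $3\cdot2^{2/3}>4$. On the two remaining sides $\xi=O(T^{1/4})$, so the middle expression is $O(e^{-8T})$. As $\Gamma$ has length $O(T)$, the contour integral in (\ref{residue}) is $O(e^{-4T})$.

\emph{The residues.} Conjugate poles give conjugate terms. If $p_1$ is enclosed, then $\chi=1$, $\eta=o(1)$ at $p_1$, and
\[
\Res(g;p_1)=\frac{\pm\alpha}{2\cosh p_1+2\cos(\alpha\pi)}\sim\pm\alpha e^{-p_1}.
\]
By (\ref{amgm}) with $r=1$, the pair $p_1,\bar p_1$ contributes at most $(1+o(1))A_\nu$ in modulus.

If $p_2$ is enclosed, then $|p_2|<\alpha$, so $e^{(t\mp p_2)/\alpha}$ has positive real part and
\[
|\Res(g;p_2)|=\frac1{2\sin(\alpha\pi)\,|1+e^{(t\mp p_2)/\alpha}|}\leq\frac{\min\{1,e^{-t}\}}{2\sin(\alpha\pi)}.
\]
At $p_2$ we have $\xi=\eta=\sqrt{(1-\alpha)\pi/2}$, so $p_2/b$ satisfies (\ref{range}) because of (\ref{limit}). By (\ref{barrett}), this pair contributes at most $(1+o(1))\min\{1,e^{-t}\}B_\nu$. This proves (a).

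For (b), let $b=1$ and $\tau=t\in[T,T+1]$. Then $p_1$ is enclosed, with $\xi^2=T+O(1)$, so that $\xi^2+2T^{3/2}/\xi=3T+O(1/T)$. Its term in (\ref{residue}) is asymptotic to $-2\pi i\alpha\exp(2i\theta(\sqrt{p_1})-p_1)$, whose modulus is therefore $\sim A_\nu/2$. The argument of this number has $t$-derivative $\Re\bigl(\theta'(\sqrt{p_1})/\sqrt{p_1}\bigr)\sim N/\sqrt T\to\infty$, so the number is positive for some $t\in[T,T+1]$. For this $t$ the pair $p_1,\bar p_1$ contributes $(1+o(1))A_\nu$, and all other terms are $o(A_\nu)$.
\end{proof}

\section{Error bound for the operator}\label{S4}

By the spectral theorem, every rule (\ref{rule}) satisfies
\[
\|\mathcal{R}_{h,\alpha}(\mathcal{L})-R(\mathcal{L})\|\leq E:=\sup_{\lambda\geq1}|\mathcal{R}_{h,\alpha}(\lambda)-R(\lambda)|,
\]
with equality if $\sigma(\mathcal{L})=[1,+\infty)$. It is thus enough to estimate $E$. We begin with the standard rule, for which $k_1=k_2=m=n$ and $q=2n$.

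\begin{theorem}\label{T1}
In the limit (\ref{limit}), the standard rule satisfies $E\leq(1+o(1))S\epsilon$, uniformly in $h>0$. If $\alpha$ and $h$ are fixed, then
\[
E\sim S\epsilon\sim4\sin(\alpha\pi)\exp\Bigl(-3\bigl(\tfrac12\alpha^2\pi^2q\bigr)^{1/3}\Bigr).
\]
\end{theorem}

\begin{proof}
The scalar error is $S(e_n(f_1)+e_n(f_2))$, and we apply Proposition \ref{scalar}(a) to each term. For $f_1$ we have $\nu=\bar n$, and $\chi=1$ forces $e^{-t}=o(1)$. Hence
\begin{equation}\label{first}
|e_n(f_1)|\leq(1+o(1))\epsilon.
\end{equation}
For $f_2$ we have $\nu=\bar n/\beta\geq2\bar n$, so $A_\nu=o(A_{\bar n})$, $B_\nu=o(B_{\bar n})$ and $e_n(f_2)=o(\epsilon)$. If $\alpha$ and $h$ are fixed and $n$ is large, then $\epsilon=A_{\bar n}$ and the value of $t$ in Proposition \ref{scalar}(b) corresponds to some $\lambda_n\geq1$. This gives the lower bound.
\end{proof}

\section{The balanced rule}\label{S5}

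The bound in Proposition \ref{scalar} depends on the number of nodes only through $\nu$. The two integrals are therefore balanced when $\bar m/\beta=\bar n$, where $\bar m=4m+2$. Accordingly, we take $k_1=n$ and $k_2=m$, where $m$ is
\[
\frac{\alpha(2n+1)}{2(\alpha+1)}-\frac12
\]
rounded up or down. This is the choice made in \cite{DDN}, except on an intermediate range of $n$ that is finite for each $\alpha$. We use it for all $n$.

\begin{theorem}\label{T2}
Let $h$ be fixed. In the limit (\ref{limit}), the balanced rule satisfies $E\leq(2+o(1))S\epsilon$. If $\alpha$ is fixed too, then
\[
E\sim S\epsilon\sim4\sin(\alpha\pi)\exp\Bigl(-3\Bigl(\frac{\alpha+1}{2\alpha+1}\alpha^2\pi^2q\Bigr)^{1/3}\Bigr),
\]
and the upper bound contained in this relation is uniform in $h>0$.
\end{theorem}

\begin{proof}
For $e_m(f_2)$ we have $\nu=\bar n+O(1)$, so $A_\nu\sim A_{\bar n}$ and $B_\nu\sim B_{\bar n}$. Since $\tau=-t\leq-\ln h$, eventually $\chi=0$. Thus $|e_m(f_2)|\leq B_{\bar n}+o(\epsilon)$, and (\ref{first}) gives the first claim.

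For fixed $\alpha$ we have $B_{\bar n}=o(\epsilon)$, so $E\sim S\epsilon$ as in Theorem \ref{T1}, and it remains to substitute $q=(1+\beta)n+O(1)$. The upper bound is uniform in $h$ because $\chi=1$ requires $t>0$ for $f_1$ and $t<0$ for $f_2$.
\end{proof}

\section{The truncated rule}\label{S6}

We keep the same $m$ and, following \cite{DDN}, put
\[
K=\beta h^{-1/\alpha},\qquad s_1=\ln(1/\epsilon),\qquad s_2=\ln(K/\epsilon_{\bar m/\beta}).
\]
Let $k_1$ and $k_2$ be the first indices such that $x_{k_1}^{(n)}\geq s_1$ and $x_{k_2}^{(m)}\geq s_2$.

Lemma \ref{kernel} also counts the nodes. Let $1\leq s=O(n^{1/3})$. For large $n$, (\ref{phase}) shows that $\theta$ is increasing on $[1/N,\sqrt s]$, with increment $N\sqrt s+O(1)$. There are no nodes below $1/N^2$, since $\sum_j1/x_j^{(n)}=-L'(0)=n$. Hence
\begin{equation}\label{count}
\#\{j:x_j^{(n)}<s\}=\frac{\sqrt{\bar ns}}{\pi}+O(1).
\end{equation}
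If $h$ is fixed and $\epsilon\to0$, then $s_1$ and $s_2$ tend to infinity and are $O(n^{1/3})$. So $k_1$ and $k_2$ are well defined for large $n$.

\begin{theorem}\label{T3}
Let $h$ be fixed. As $\epsilon\to0$, the truncated rule satisfies $E\leq(4+o(1))S\epsilon$. If $\alpha$ is fixed too, then
\begin{equation}\label{final}
4-o(1)\leq\frac{E}{D\sin(\alpha\pi)\,e^{-\kappa\sqrt q}}\leq12+o(1),
\end{equation}
where $\kappa$ is given by (\ref{kappa}) and $D=\bigl(K^{\sqrt\beta/(1+\sqrt\beta)}/(4\pi\alpha)\bigr)^{1/4}$.
\end{theorem}

\begin{proof}
For $\lambda\geq1$ and $x>0$, (\ref{f12}) gives
\[
0<f_1(x)\leq(1-e^{-x})^{-2},\qquad0<f_2(x)\leq K(1-e^{-\beta x})^{-2}.
\]
The Chebyshev-Markov-Stieltjes inequality \cite[\S3.41]{Szego} states that $\sum_{j\leq k}w_j\geq\int_0^{x_k}e^{-x}dx$, that is, $\sum_{j>k}w_j\leq e^{-x_k}$. Each of the two discarded sums therefore lies between $0$ and $(1+o(1))\epsilon$. Together with Theorem \ref{T2}, this proves the first claim.

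Now fix $\alpha$ and write $T=T_{\bar n}$. The same argument gives $E\leq(3+o(1))S\epsilon$. At the point $\lambda_n$ from the proof of Theorem \ref{T1}, the balanced rule has $\mathcal{R}_{h,\alpha}-R\sim S\epsilon$, and discarding positive terms can only increase this difference. Thus
\begin{equation}\label{twosided}
4-o(1)\leq\frac{E}{\sin(\alpha\pi)\,e^{-3T}}\leq12+o(1).
\end{equation}
It remains to express $T$ in terms of $q$. We have $s_1=3T-\ln(4\pi\alpha)$, $s_2=s_1+\ln K+O(T^{-2})$ and, by (\ref{count}),
\[
q=\frac{2T^{3/2}}{\alpha\pi^2}\bigl(\sqrt{s_1}+\sqrt{\beta s_2}\bigr)+O(1).
\]
Expanding the square roots gives $\kappa^2q=9T^2+6T\ln D+O(1)$. Hence $\kappa\sqrt q=3T+\ln D+o(1)$, and (\ref{twosided}) becomes (\ref{final}).
\end{proof}

\begin{remark}
Algorithm 1 of \cite{DDN} replaces $k_1$ and $k_2$ by closed expressions. For fixed $\alpha$ and $h$ these equal $\sqrt{3T\bar n}/\pi+O(1)$ and $\sqrt{(3T+\ln K)\bar m}/\pi+O(1)$. By (\ref{count}) the last nodes retained lie at $3T+O(1)$, and $\kappa\sqrt q=3T+O(1)$. The same proof then shows that the error $E$ of that algorithm lies between two positive multiples of $e^{-\kappa\sqrt q}$.
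\end{remark}

\begin{remark}
The last estimate of \cite{DDN} has $16$ in place of $12D$, because the terms $\ln K$ and $\ln(4\pi\alpha)$ are neglected there when passing from $n$ to $q$. For $\alpha=1/2$ and $h=10^{-2}$ one finds $12D\approx15.9$. However, $D\to\infty$ as $h\to0$, so the lower bound in (\ref{final}) excludes any prefactor independent of $h$.

The bound with $16$ does hold, for fixed $\alpha$ and $h$ and all large $q$, if one halves $m$ and keeps the values of $s_1$ and $s_2$. Indeed, Proposition \ref{scalar} still gives $e_m(f_2)=o(\epsilon)$, since $\chi=0$ and $4\cdot2^{-1/3}>3$. So (\ref{twosided}) remains true, while $\beta/2$ replaces $\beta$ in the count of the nodes, and this increases $\kappa$.
\end{remark}

\section{Conclusions}

The estimates for the three Gauss-Laguerre approximations of the resolvent all follow from Proposition \ref{scalar}. Its proof rests on the bound (\ref{phase}) for the phase function, which controls both the remainder kernel and the number of nodes kept after truncation. For fixed $\alpha$ and $h$, the exponents predicted in \cite{DDN} are exact in the worst case over $\mathcal{L}$. The results are asymptotic, and we have not made the $o(1)$ terms explicit for a given $n$.

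\begin{thebibliography}{99}

\bibitem{AN} L. Aceto and P. Novati, Fast and accurate approximations to fractional powers of operators, IMA J. Numer. Anal. 42 (2022), 1598--1622.

\bibitem{Barrett} W. Barrett, Convergence properties of Gaussian quadrature formulae, Comput. J. 3 (1961), 272--277.

\bibitem{Bremer} J. Bremer, On the numerical calculation of the roots of special functions satisfying second order ordinary differential equations, arXiv:1512.08357.

\bibitem{CH} T. Caussade and D. P. Hewett, A note on the convergence analysis of Laguerre approximations for analytic functions, arXiv:2609.11259.

\bibitem{DDN} E. Denich, L. G. Dolce and P. Novati, A Gauss-Laguerre approach for the resolvent of fractional powers, Electron. Trans. Numer. Anal. 58 (2023), 517--537. We refer to the version arXiv:2210.11076.

\bibitem{Hille} E. Hille, Ordinary Differential Equations in the Complex Domain, Wiley, New York, 1976.

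\bibitem{Kato} T. Kato, Note on fractional powers of linear operators, Proc. Japan Acad. 36 (1960), 94--96.

\bibitem{Olver} F. W. J. Olver, Asymptotics and Special Functions, Academic Press, New York, 1974.

\bibitem{Szego} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence, 1975.

\bibitem{TW} L. N. Trefethen and J. A. C. Weideman, The exponentially convergent trapezoidal rule, SIAM Rev. 56 (2014), 385--458.

\bibitem{Vanlessen} M. Vanlessen, Strong asymptotics of Laguerre-type orthogonal polynomials and applications in random matrix theory, arXiv:math/0504604.

\bibitem{Wang} H. Wang, Convergence analysis of Laguerre approximations for analytic functions, Math. Comp. 93 (2024), 2861--2884.

\end{thebibliography}

\end{document}
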